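# On the Price of Accuracy in Pure Private PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the sample complexity of PAC learning under pure $\varepsilon$-differential privacy depends on the target error $\alpha$. For a class of representation dimension $r$, the classical bounds are $\Omega(r/(\alpha\varepsilon))$ and $O(r\log(1/\alpha)/(\alpha\varepsilon))$, the latter attained by the exponential mechanism. We settle when the logarithm is needed. Every finite class has rate $1/(\alpha\varepsilon)$, and every infinite learnable class has rate $\log(1/\alpha)/(\alpha\varepsilon)$.

More precisely, every infinite class requires $\Omega((r+\log(1/\alpha))/(\alpha\varepsilon))$ examples. We give a new learner that matches this bound on all infinite classes of VC dimension one. On some of these classes, the exponential mechanism scored by empirical error needs $\Omega(r\log(1/\alpha)/(\alpha\varepsilon))$ examples under every prior, so it can be suboptimal by the full factor $\log(1/\alpha)$. Finally, we construct classes of Littlestone dimension at most two on which every learner must pay the product $r\log(1/\alpha)$.

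## 1 Introduction

Private PAC learning [14] asks for an accurate classifier whose distribution barely changes when one training example is replaced. Its basic algorithm is the exponential mechanism [16], which starts from a prior over hypotheses and discounts each one exponentially in its number of training mistakes. We call such an algorithm a *Gibbs learner*. With the uniform prior, it learns a finite class $H$ to error $\alpha$ from $O(\log|H|/(\alpha\varepsilon))$ examples.

Better priors make some infinite classes learnable. Beimel, Nissim and Stemmer [4] measured the quality of the best prior by the *representation dimension* $r$, and proved that it determines the sample complexity at constant accuracy. For general $\alpha$, their arguments give

$$\Omega\Big(\frac{r}{\alpha\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{r\log(1/\alpha)}{\alpha\varepsilon}\Big).$$

Non-private PAC learning had a gap of the same shape until Hanneke [11] removed the logarithm for every class. To our knowledge, the private gap has remained unresolved. This leads to the following question:

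> *Which classes require the factor $\log(1/\alpha)$ under pure privacy, and is a Gibbs learner with the best prior always optimal?*

### 1.1 Our Contributions

Let $s$ be the star number of the class, and let $\lambda=\ln(1+\min\{s,1/\alpha\})$.

- **The rate of every class.** Theorem 3.2 places the sample complexity between $(r+\lambda)/(\alpha\varepsilon)$ and $r\lambda/(\alpha\varepsilon)$, up to universal constants. As a consequence, a learnable class avoids the logarithm if and only if it is finite (Corollary 3.3).
- **Suboptimality of Gibbs learners.** On prefix classes, a new learner attains the sum $r+\log(1/\alpha)$ (Theorem 4.4). Every Gibbs learner pays the product $r\log(1/\alpha)$ (Theorem 4.5).
- **Necessity of the product.** For every order of magnitude of $r$, some class with VC and Littlestone dimensions at most two forces the product on all learners (Theorem 5.2).

We also determine the sample complexity of an entire family of classes.

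- **VC dimension one.** Every such class has sample complexity $\Theta((r+\lambda)/(\alpha\varepsilon))$, with universal constants (Theorem 6.2).

### 1.2 Related Works

**Pure private learning.** Beimel, Brenner, Kasiviswanathan and Nissim [3] showed that improper learners can learn point functions with sample size independent of the domain. The learner of [4] draws a random finite hypothesis class and runs the exponential mechanism on it, so it is a Gibbs learner with a random prior. Feldman and Xiao [9] connected $r$ to one-way communication and the Littlestone dimension. A recent treatment [19, Appendix B] states the upper bound through the best prior at accuracy $\alpha/4$. Our results show that this refined bound can also lose a factor $\log(1/\alpha)$. Moran and Yan [17] highlight the exponential mechanism as the principle behind optimal pure private learning at fixed parameters. Theorem 4.5 shows that, with the usual score, this optimality does not extend to small $\alpha$.

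**Approximate privacy.** Learnability under approximate privacy is equivalent to finite Littlestone dimension [1]; see [17] for recent bounds. Yan [18] obtained nearly optimal bounds in that model for VC dimension one, a setting whose tree structure was described by Ben-David [5].

**Techniques.** Our lower bounds for arbitrary learners use the packing method [3, 7, 13]. The star number is due to Hanneke and Yang [12], and Lemma 3.1 follows a recursion used in query learning by Chase and Freitag [6]. Our learner builds on the sparse random hypotheses of [3, 4]. Its penalty term is in the spirit of inverse sensitivity mechanisms [2], and private data-dependent priors appear in the PAC-Bayes work of Dziugaite and Roy [8].

## 2 Preliminaries

Let $X$ be a countable domain and let $H\subseteq\{0,1\}^X$ contain at least three concepts. A distribution $P$ on $X\times\{0,1\}$ is *realizable* if some $c\in H$ has $\mathrm{err}_P(c)=0$, where $\mathrm{err}_P(h)=P\{(u,b):h(u)\ne b\}$.

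A learner maps $n$ labeled examples to a random hypothesis in $\{0,1\}^X$. It is *$\varepsilon$-private* if replacing one example changes the probability of every event by a factor of at most $e^\varepsilon$. It is *$\alpha$-accurate* if, given an i.i.d. sample from any realizable $P$, it returns a hypothesis of error at most $\alpha$ with probability at least $3/4$. We write $\mathsf N(H,\alpha,\varepsilon)$ for the least $n$ at which both properties are achievable.

**Gibbs Learners.** Let $\ell_S(h)$ count the mistakes of $h$ on a sample $S$. A Gibbs learner with prior $\pi$ and parameter $0\le\eta\le\varepsilon$ samples from

$$G_S(dh)\propto e^{-\eta\,\ell_S(h)}\,\pi(dh).$$

The prior may depend on $H,\alpha,\varepsilon,n$. It may also be random, provided that it is independent of $S$.

Sampling with weights $e^{-\varepsilon f/2}$ is $\varepsilon$-private whenever replacing one example changes the score $f$ by at most one [16]. In particular, $\eta=\varepsilon/2$ is private. Conversely, flipping the label of an example at $u$ shifts the log-odds of $h(u)$ by $2\eta$. Hence $\eta\le\varepsilon$ is necessary for privacy under any fixed prior that is not a point mass.

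The following standard guarantee is proved in Appendix E.

**Lemma 2.1.** *Suppose that $\pi\{h:\mathrm{err}_P(h)\le\alpha/64\}\ge e^{-R}$, that $\eta=\varepsilon/2$, and that $n\ge4(R+3)/(\alpha\varepsilon)$. If $S\sim P^n$ and $h\sim G_S$, then $\mathrm{err}_P(h)\le\alpha$ with probability at least $7/8$.*

**Dimensions.** The *representation dimension* $r=r(H)$ is the infimum of the numbers $R$ for which a single prior satisfies

$$\pi\{h:\mathrm{err}_P(h)\le1/4\}\ge e^{-R}\quad\text{for every realizable }P.$$

This agrees with the definition in [4] up to an additive constant. Considering a point that admits both labels shows that $r\ge\ln2$.

The *star number* $s=s(H)$ is the supremum of the $k$ for which there are points $u_1,\dots,u_k$, labels $\sigma_1,\dots,\sigma_k$ and concepts $c_1,\dots,c_k\in H$ with

$$c_i(u_j)\ne\sigma_j\iff i=j.$$

We do not require the labels $\sigma_j$ to come from a concept, which changes the definition in [12] by at most one.

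The *Littlestone dimension* $L=L(H)$ is the largest depth of a complete mistake tree shattered by $H$ [15], with $L(\varnothing)=-1$. We use the following result.

**Theorem 2.2 (Feldman and Xiao [9]).** *There is a universal constant $C$ such that $L(H)\le C\,r(H)$ for every $H$.*

**General Notation.** Throughout, $0<\varepsilon\le1$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is a small universal constant. Asymptotic notation hides only universal constants, except that $\Theta_H$ allows dependence on $H$. We write $[k]=\{1,\dots,k\}$ and $\lambda=\ln(1+\min\{s,1/\alpha\})$. The length of the longest common prefix of two strings is $\mathrm{lcp}(x,y)$.

## 3 The Rate of Every Concept Class

We first show that a large class must contain a deep mistake tree or a large star.

**Lemma 3.1.** *If $L$ and $s$ are finite, then $|H|\le(s+1)^L$.*

By Theorem 2.2, an infinite class with finite $r$ therefore contains arbitrarily large stars. Such stars yield about $1/\alpha$ distributions that lie within total variation $O(\alpha)$ of a common center and require different outputs. A private learner needs $\alpha\varepsilon n=\Omega(\log(1/\alpha))$ to serve them all. Appendix A proves the lemma and the next theorem.

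**Theorem 3.2.** *For every class $H$,*

$$\Omega\Big(\frac{r+\lambda}{\alpha\varepsilon}\Big)\le\mathsf N(H,\alpha,\varepsilon)\le O\Big(\frac{r\lambda}{\alpha\varepsilon}\Big).$$

*The upper bound is attained by a Gibbs learner.*

**Corollary 3.3.** *Every class falls into exactly one of three cases.*

1. *$H$ is finite, and $\mathsf N=\Theta_H(1/(\alpha\varepsilon))$.*
2. *$H$ is infinite with $r<\infty$, and $\mathsf N=\Theta_H(\log(1/\alpha)/(\alpha\varepsilon))$.*
3. *$r=\infty$, and $\mathsf N=\infty$.*

*Proof.* A finite class has finite $r$ and $s$. An infinite class with finite $r$ has $s=\infty$ by Theorem 2.2 and Lemma 3.1. In each case, apply Theorem 3.2. ∎

## 4 The Sub-Optimality of Gibbs Learners on Prefix Classes

For $m\ge1$, let $X$ consist of the nonempty strings over $\mathbb N$ of length at most $m+1$. The *prefix class* $\mathrm{Pre}_m$ contains the concepts

$$c_x(u)=\mathbf 1[u\text{ is a prefix of }x],\qquad x\in\mathbb N^{m+1}.$$

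It has VC dimension one. Its Littlestone dimension is at least $m+1$, because the symbols of $x\in\{1,2\}^{m+1}$ can be queried in turn. We show that its sample complexity is at the lower end of Theorem 3.2, while Gibbs learners are confined to the upper end.

### 4.1 A Learner with Additive Sample Complexity

The learner applies to any class with the following structure.

**Definition 4.1.** A *prefix encoding of length $m$* for $H$ consists of maps $x:H\to\mathbb N^m$, $y:X\to\mathbb N^m$ and $\phi:X\times\{0,\dots,m\}\to\{0,1\}$ such that

$$c(u)=\phi\big(u,\mathrm{lcp}(x(c),y(u))\big)\qquad\text{for all }c\in H,\ u\in X.$$

For example, $\mathrm{Pre}_m$ has an encoding of length $m+1$: pad $u$ arbitrarily to obtain $y(u)$, and set $\phi(u,j)=\mathbf 1[j\ge|u|]$.

Our hypotheses replace the $j$-th symbol of the target by a random set $A_j\subseteq\mathbb N$. For $A=(A_1,\dots,A_m)$, define $h_A(u)=\phi(u,j)$, where $j\in\{0,\dots,m\}$ is the largest index with $y_i(u)\in A_i$ for all $i\le j$.

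High accuracy can require all $m$ sets to be sparse. They then contain the target's symbols with probability only $\alpha^{\Theta(m)}$. However, $A_j$ needs to be sparse only when many examples share the target's first $j-1$ symbols, and such prefixes are visible without labels. We use this to tilt the prior.

Set $\gamma=\alpha/256$ and $\kappa=\lceil\log_2(1/\gamma)\rceil$. A *profile* is an integer sequence $k$ with $\kappa=k_0\ge k_1\ge\dots\ge k_m\ge0$. There are at most $2^{m+\kappa}$ profiles. Given a profile, put

$$\rho_j=4^{-k_{j-1}},\qquad\rho(k)=\rho_1\cdots\rho_m.$$

Let $\nu_k$ be the law of $A$ when each symbol enters $A_j$ with probability $\rho_j$, all independently. Define a finite measure on pairs $(k,A)$ by

$$\nu=\sum_k\frac{\delta_k\otimes\nu_k}{\rho(k)}.$$

The learner splits $2n$ examples into halves $U$ and $S$. For a string $v$, let $\#_U(v)$ count the points $u$ of $U$, with multiplicity, for which $y(u)$ begins with $v$. Define the penalty

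$$d_U(k,A)=\max_{j\in[m]}\Big(\frac{k_j\gamma n}{2}-\max_{v\in A_1\times\dots\times A_j}\#_U(v)\Big)_+,$$

where a maximum over the empty set is zero. The learner draws $(k,A)$ with probability proportional to

$$\exp\Big(-\frac\varepsilon2\big(d_U(k,A)+\ell_S(h_A)\big)\Big)\,d\nu \tag{1}$$

and returns $h_A$.

Write $d\nu_U=e^{-\varepsilon d_U/2}\,d\nu$. The next two lemmas, proved in Appendix B, bound the total mass of $\nu_U$ and its mass on accurate hypotheses.

**Lemma 4.2.** *If $\varepsilon\gamma n\ge24m$, then for every $U$ the total mass of $\nu_U$ is at most*

$$W=2^{m+\kappa}(m+1)\,4^{\kappa+1}/\gamma.$$

**Lemma 4.3.** *If $\gamma n\ge24m$ and $P$ is realizable, then with probability at least $7/8$ over $U\sim P^n$,*

$$\nu_U\{(k,A):\mathrm{err}_P(h_A)\le4\gamma\}\ge1/2.$$

**Theorem 4.4.** *If $H$ has a prefix encoding of length $m$, then*

$$\mathsf N(H,\alpha,\varepsilon)=O\Big(\frac{m+\log(1/\alpha)}{\alpha\varepsilon}\Big).$$

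*Proof.* Replacing one example affects only one of $d_U$ and $\ell_S$, and changes it by at most one. Thus (1) is $\varepsilon$-private.

Conditionally on $U$, the algorithm is a Gibbs learner on $S$, whose prior is the law of $h_A$ under the normalization of $\nu_U$. With probability at least $7/8$, the two lemmas show that this prior gives mass at least $1/(2W)$ to hypotheses of error at most $4\gamma=\alpha/64$. Since $\ln W=O(m+\log(1/\alpha))$, Lemma 2.1 applies at the stated sample size. The total failure probability is at most $1/4$. ∎

Theorems 3.2 and 4.4 at $\alpha=\alpha_0$ give $r(\mathrm{Pre}_m)=O(m)$, and Theorem 2.2 gives $r(\mathrm{Pre}_m)=\Omega(m)$. The strings of length one form arbitrarily large stars, so

$$\mathsf N(\mathrm{Pre}_m,\alpha,\varepsilon)=\Theta\Big(\frac{m+\log(1/\alpha)}{\alpha\varepsilon}\Big).$$

### 4.2 A Lower Bound for Every Prior

No choice of prior can substitute for the penalty $d_U$.

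**Theorem 4.5.** *Every $\alpha$-accurate Gibbs learner for $\mathrm{Pre}_m$, with any fixed or random prior and any $\eta\le\varepsilon$, uses*

$$n=\Omega\Big(\frac{m\log(1/\alpha)}{\alpha\varepsilon}\Big)$$

*examples.*

*Proof sketch.* Consider the free energy $F(S)=-\ln\int e^{-\eta\ell_S}\,d\pi$, and let $K\approx\alpha^{-1/2}$. Choose a random path, place negative examples on its siblings, and place a few positive examples on the path itself.

Fitting this data raises $F$ by $\Omega(m\log K)$. The positive examples account for only $O(\alpha\varepsilon n)$ of the increase, so the remainder persists when we delete them. The data is then entirely negative, and we can repeat the construction in another subtree.

After $K$ repetitions, $F$ is of order at least $K(m\log K-O(\alpha\varepsilon n))$. On the other hand, accuracy on a thinned copy of the final negative sample forces $F=O(1+K\alpha\varepsilon n)$. Appendix B gives the full proof. ∎

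For $m\ge\log(1/\alpha)$, Gibbs learners therefore lose a factor $\Theta(\log(1/\alpha))$. By Theorem 3.2, no class exhibits a larger loss.

## 5 The Optimality of Gibbs Learners for Nearly Disjoint Sets

One might hope to extend Section 4 to a general bound of order $(r+\mathrm{VC}(H)\log(1/\alpha))/(\alpha\varepsilon)$. This is impossible, even with the Littlestone dimension in place of the VC dimension.

Identify a word $w\in[K]^m$ with the set $\{(j,w_j):j\in[m]\}$.

**Lemma 5.1.** *Fix $m\ge2$. For all sufficiently large $K$, there is a nonempty family $C_K\subseteq[K]^m$ with the following properties.*

1. *Distinct members share at most one point.*
2. *If $A\subseteq[m]\times[K]$ has density $\rho$, then the fraction of members with at least $m/2$ points in $A$ is at most $(8\rho)^{m/2}+o(1)$. The error term tends to zero as $K\to\infty$, uniformly in $A$.*

Place the families $C_K$ on disjoint blocks of a countable domain, and let $\mathrm{Lin}_m$ consist of the indicators of their members.

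**Theorem 5.2.** *For every $m\ge2$, the class $\mathrm{Lin}_m$ has VC and Littlestone dimensions at most two, representation dimension $\Theta(m)$, and*

$$\mathsf N(\mathrm{Lin}_m,\alpha,\varepsilon)=\Theta\Big(\frac{m\log(1/\alpha)}{\alpha\varepsilon}\Big).$$

The hard distributions put mass $2\alpha$ on the target set and spread the remaining mass over its block. An accurate hypothesis must be sparse and must contain half of the target. By Lemma 5.1, it can serve only an $\alpha^{\Omega(m)}$ fraction of the targets. Both proofs are in Appendix C.

## 6 Optimal Learning of All Classes of VC Dimension One

Theorem 5.2 rules out a general additive bound in VC dimension two. In VC dimension one, the additive bound always holds, for the following structural reason.

**Lemma 6.1.** *If $H$ has VC dimension one and $L<\infty$, then $H$ has a prefix encoding of length $L$. Moreover, $|H|\le1+s\,2^{L+1}$.*

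The proof is in Appendix D.

**Theorem 6.2.** *Every class of VC dimension one satisfies*

$$\mathsf N(H,\alpha,\varepsilon)=\Theta\Big(\frac{r+\lambda}{\alpha\varepsilon}\Big)=\Theta\Big(\frac{L+\lambda}{\alpha\varepsilon}\Big).$$

*Proof.* By Theorems 2.2 and 3.2, it suffices to prove $\mathsf N=O((L+\lambda)/(\alpha\varepsilon))$ when $L<\infty$. If $s\ge1/\alpha$, apply Theorem 4.4 to the encoding of Lemma 6.1. Otherwise, Lemma 6.1 gives $\ln|H|=O(L+\lambda)$, and we apply Lemma 2.1 to the uniform prior on $H$. ∎

## 7 Conclusion and Future Works

We determined the dependence of pure private sample complexity on the accuracy for every fixed class. For infinite classes, $\alpha\varepsilon\mathsf N$ lies between $r+\log(1/\alpha)$ and $r\log(1/\alpha)$ up to constants, and both extremes occur at every scale of $r$. Reaching the lower extreme can require a score that uses more than empirical error.

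Our bounds do not say where an arbitrary class of VC dimension at least two falls between these extremes. A simple combinatorial parameter that does so would be valuable. For finite classes, it also remains open whether $\sup_\alpha\alpha\varepsilon\mathsf N$ is always of order $\log|H|$.

## Appendix A: Deferred Proofs from Section 3

We use the following observation of Littlestone [15] here and in Appendix D. If a class $V$ has $L(V)\le t$, then for every point $u$ there is a label $\sigma(u)$ such that

$$M_u=\{c\in V:c(u)\ne\sigma(u)\}\quad\text{satisfies}\quad L(M_u)\le t-1. \tag{2}$$

Otherwise both restrictions at $u$ would have dimension at least $t$, giving $L(V)\ge t+1$.

**Proof of Lemma 3.1.** We show by induction on $t$ that every finite $V\subseteq H$ with $L(V)\le t$ has at most $(s+1)^t$ members. For $t=0$, it has at most one.

For $t\ge1$, take a minimal subfamily $M_{u_1},\dots,M_{u_k}$ of the sets in (2) that has the same union as the whole family. By minimality, each $M_{u_i}$ contains a concept that lies in none of the others. These concepts form a star, so $k\le s$. A concept outside the union must equal $\sigma$. Hence

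$$|V|\le1+s(s+1)^{t-1}\le(s+1)^t.\qquad∎$$

**Proof of Theorem 3.2.** Fix an $\varepsilon$-private, $\alpha$-accurate learner and put $B=\alpha\varepsilon n$. We establish three inequalities.

*First, $B\ge1/4$.* Among three distinct concepts, some two agree at a point $u_0$ and disagree at a point $u_1$. Give $u_1$ mass $2\alpha$ and give $u_0$ the rest. Draw one unlabeled sample and label it by each of the two concepts. The resulting samples differ in $J$ entries, where $\mathbb EJ=2\alpha n$.

Applying privacy $J$ times shows that the probability of any output event differs between the two experiments by at most $\mathbb E[1-e^{-\varepsilon J}]\le2B$. Accuracy requires the probabilities of $\{h(u_1)=1\}$ to differ by at least $1/2$.

*Second, $r\le16B+\ln4$.* This is the argument of [4]. Fix a point $u_0$. Let $\pi$ be the average of the output distributions on the constant samples $(u_0,0)^n$ and $(u_0,1)^n$. For $P$ realized by $c$, let

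$$P'=4\alpha P+(1-4\alpha)\delta_{(u_0,c(u_0))}.$$

Error at most $\alpha$ under $P'$ implies error at most $1/4$ under $P$. Also, $P'$ is within total variation $4\alpha$ of the point mass. Lemma E.1 gives $\pi\{\mathrm{err}_P\le1/4\}\ge e^{-16B}/4$.

*Third, $\lambda\le8B+3$.* Take a star of size $k=\min\{s,\lfloor1/(2\alpha)\rfloor\}$. Give mass $2\alpha$ to each of $u_1,\dots,u_{k-1}$ and the remaining mass to $u_k$. Let $Q$ label these points by $\sigma$, and for $i<k$ let $P_i$ label them by $c_i$. Then $\mathrm{TV}(P_i,Q)=2\alpha$.

A hypothesis of error at most $\alpha$ under $P_i$ agrees with $c_i$ on $u_1,\dots,u_{k-1}$. The $k-1$ success events are therefore disjoint, and Lemma E.1 yields $(k-1)e^{-8B}/2\le1$. Since $\min\{s,1/\alpha\}\le4k$, we obtain $e^\lambda\le13e^{8B}$.

Together, the three inequalities give $r+\lambda=O(B)$.

For the upper bound, assume $r<\infty$. If $s\ge1/\alpha$, apply Lemma E.2 with $t=\lceil7\ln(64/\alpha)\rceil$. The resulting prior satisfies the hypothesis of Lemma 2.1 with $R=2rt=O(r\lambda)$. If $s<1/\alpha$, use the uniform prior on $H$. Lemma 3.1 and Theorem 2.2 then give $R\le L\ln(s+1)=O(r\lambda)$. ∎

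## Appendix B: Deferred Proofs from Section 4

**Proof of Lemma 4.2.** Fix $U$ and a profile $k$, and set $k_{m+1}=0$. Call a string $v$ *heavy* if $\#_U(v)\ge\gamma n/4$. There are at most $4/\gamma$ heavy strings of each length, and the empty string is heavy.

Let $J\in\{0,\dots,m\}$ be the largest $j$ for which $A_1\times\dots\times A_j$ contains a heavy string. A union bound gives

$$\nu_k(J=j)\le\frac4\gamma\,\rho_1\cdots\rho_j.$$

On $\{J=j\}$ we have $d_U(k,A)\ge k_{j+1}\gamma n/4$. This is trivial if $k_{j+1}=0$. Otherwise, the term indexed by $j+1$ in $d_U$ is at least $k_{j+1}\gamma n/2-\gamma n/4$. Therefore, on this event,

$$e^{-\varepsilon d_U/2}\le e^{-3mk_{j+1}}\le4^{-mk_{j+1}}\le4^\kappa\rho_{j+1}\cdots\rho_m.$$

The last inequality uses $k_j+\dots+k_{m-1}\le\kappa+mk_{j+1}$. Summing over $j$, we get

$$\int e^{-\varepsilon d_U/2}\,d\nu_k\le(m+1)\frac{4^{\kappa+1}}\gamma\,\rho(k).$$

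Divide by $\rho(k)$ and sum over the profiles. ∎

**Proof of Lemma 4.3.** Let $c$ realize $P$, write $x=x(c)$, and put

$$\mu_j=P\{\mathrm{lcp}(x,y(u))\ge j\}.$$

Let $k_j$ be the least nonnegative integer with $\mu_j\le2^{k_j}\gamma$. Since $1=\mu_0\ge\mu_1\ge\cdots$, this defines a profile.

If $k_j\ge1$, then $\mu_j>2^{k_j-1}\gamma\ge k_j\gamma$. The Chernoff bound then gives

$$\#_U(x_1\cdots x_j)\ge k_j\gamma n/2$$

except with probability at most $e^{-\gamma n/8}$. The inequality is trivial if $k_j=0$. It therefore holds for all $j\in[m]$ except with probability at most $me^{-3m}\le1/8$. When it does, $d_U(k,A)=0$ on the event

$$\mathcal E=\{x\in A_1\times\dots\times A_m\},$$

which has $\nu_k$-probability $\rho(k)$.

Condition $\nu_k$ on $\mathcal E$. A point with $\mathrm{lcp}(x,y(u))=m$ is classified correctly. A point with $\mathrm{lcp}(x,y(u))=j-1<m$ can be misclassified only if $y_j(u)\in A_j$. As $y_j(u)\ne x_j$, this has conditional probability $\rho_j$. Hence

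$$\mathbb E[\mathrm{err}_P(h_A)\mid\mathcal E]\le\sum_{j=1}^m(\mu_{j-1}-\mu_j)4^{-k_{j-1}}\le\sum_{t\ge0}2^t\gamma\cdot4^{-t}=2\gamma.$$

For the second inequality, the indices with $k_{j-1}=t$ form an interval, and their differences telescope to at most $2^t\gamma$.

By Markov's inequality, the error is at most $4\gamma$ with conditional probability at least $1/2$. Such pairs $(k,A)$ have $\nu_U$-mass at least $\rho(k)^{-1}\cdot\rho(k)/2=1/2$. ∎

**Proof of Theorem 4.5.** Put $B=\alpha\varepsilon n$ and $K=\lfloor1/(2\sqrt\alpha)\rfloor$.

**The samples.** Draw $z^1,\dots,z^K$ independently and uniformly from $[K]^m$. For $i\in[K]$ and $j\in[m]$, *level $j$ of subtree $i$* consists of the $K$ strings

$$(i,z^i_1,\dots,z^i_{j-1},b),\qquad b\in[K].$$

The string with $b=z^i_j$ is a *path string*, and the others are *siblings*.

Give each of these $mK^2$ strings mass $2\alpha/m$, for a total of at most $1/2$. Give the remaining mass to the one-symbol string $u_0=(K+1)$, and call $(u_0,0)$ a *blank*. Draw $n$ points independently from this distribution, and form the following samples from the same draws.

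- $S_i$ keeps the siblings in subtrees $1,\dots,i$, labeled $0$, and replaces all other draws by blanks.
- $T_i$ is obtained from $S_i$ by also keeping the path strings of subtree $i$, labeled $1$.
- $S'$ is obtained from $S_K$ by keeping each nonblank example independently with probability $1/K$, and replacing the others by blanks.

Given $z=(z^1,\dots,z^K)$, each of these is an i.i.d. sample from a realizable distribution. The sample $T_i$ is realized by $c_{(i,z^i)}$. The others are realized by any concept whose first symbol is $K+2$.

All these distributions give the blank mass at least $1/2$, so every accurate hypothesis has $h(u_0)=0$. Conditioning the prior on this event cannot decrease any of the success probabilities. If the event has prior probability zero, replace the prior by the point mass at the zero function. We may thus assume that blanks cause no mistakes.

Define $F(S)=-\ln\int e^{-\eta\ell_S}\,d\pi$. Then $F(S_0)=0$, and replacing a blank by any example increases $F$ by an amount in $[0,\eta]$.

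Probabilities below include the randomness of $z$, the samples and the prior. For each of our samples, accuracy and Markov's inequality imply that the Gibbs mass of the hypotheses with error at most $\alpha$ is at least $1/16$, except with probability at most $4/15$.

**Each subtree increases the free energy.** Let $\mathcal G_i$ be the set of hypotheses that agree with $c_{(i,z^i)}$ on at least $m/2$ entire levels of subtree $i$. A hypothesis of error at most $\alpha$ under the distribution of $T_i$ errs on at most $m/2$ strings in those levels, so it belongs to $\mathcal G_i$.

For a fixed $h$ and fixed $z^i_1,\dots,z^i_{j-1}$, at most one value of $z^i_j$ makes $h$ correct on all of level $j$. A union bound over sets of levels gives

$$\Pr_{z^i}(h\in\mathcal G_i)\le q:=2^mK^{-m/2}.$$

The pair $(\pi,S_{i-1})$ is independent of $z^i$, so $\mathbb E\,G_{S_{i-1}}(\mathcal G_i)\le q$.

Let $J_i$ count the positive examples in $T_i$. Then $\mathbb E[\eta J_i]\le2B$. With probability at least $1-4/15-2/100>0.7$, we therefore have all three of

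$$G_{T_i}(\mathcal G_i)\ge\tfrac1{16},\qquad G_{S_{i-1}}(\mathcal G_i)\le100q,\qquad\eta J_i\le200B.$$

Call this event $\mathcal E_i$. Since $\ell_{T_i}\ge\ell_{S_{i-1}}$ and $F(T_i)\le F(S_i)+\eta J_i$,

$$G_{T_i}(\mathcal G_i)\le e^{F(S_i)+\eta J_i-F(S_{i-1})}\,G_{S_{i-1}}(\mathcal G_i).$$

As $\ln1600<8$, on $\mathcal E_i$ we obtain

$$F(S_i)-F(S_{i-1})\ge\Delta:=\ln(1/q)-8-200B. \tag{3}$$

**The final free energy is small.** Let $w$ be the measure that gives mass $2\alpha/m$ to every sibling. Its total mass satisfies $|w|\le2\alpha K^2\le1/2$. Counting the nonblank examples of $S'$ gives $\mathbb EF(S')\le2KB$.

Let $\mathcal G'$ be the set of hypotheses with error at most $\alpha$ under the distribution of $S'$. Every $h\in\mathcal G'$ satisfies $w\{h=1\}\le K\alpha$. Define

$$Y=\eta\,\mathbb E_{h\sim G_{S'}(\cdot\mid\mathcal G')}\big[\ell_{S_K}(h)-\ell_{S'}(h)\big]\ge0,$$

with $Y=0$ if $G_{S'}(\mathcal G')=0$.

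Given $(z,\pi,S')$, a blank position of $S'$ holds the sibling $u$ in $S_K$ with probability

$$\frac{(1-1/K)\,w(u)}{1-|w|/K}\le w(u).$$

It follows that $\mathbb EY\le\eta nK\alpha\le KB$.

If $G_{S'}(\mathcal G')\ge1/16$, Jensen's inequality gives

$$e^{F(S')-F(S_K)}=\mathbb E_{h\sim G_{S'}}e^{-\eta(\ell_{S_K}(h)-\ell_{S'}(h))}\ge e^{-Y}/16.$$

By Markov's inequality, $F(S')+Y\le300KB$ with probability at least $0.99$. Hence there is an event $\mathcal E'$ of probability at least $0.7$ on which

$$F(S_K)\le3+300KB. \tag{4}$$

**Combining the bounds.** All increments $F(S_i)-F(S_{i-1})$ are nonnegative, and $\Pr(\mathcal E_i\cap\mathcal E')\ge0.4$. If $\Delta\ge0$, then (3) and (4) yield

$$0.4K\Delta\le\mathbb E[\mathbf 1_{\mathcal E'}F(S_K)]\le3+300KB.$$

Thus $\Delta\le8+750B$, which also holds if $\Delta<0$. Substituting the definitions of $\Delta$ and $q$ gives

$$950B\ge\frac m2\ln\frac K4-16.$$

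For a sufficiently small universal $\alpha_0$, the right side is $\Omega(m\log(1/\alpha))$. ∎

## Appendix C: Deferred Proofs from Section 5

**Proof of Lemma 5.1.** We first show that a uniform word has at least $m/2$ points in $A$ with probability at most $(8\rho)^{m/2}$. We may assume $8\rho<1$. The densities of $A$ in the $m$ coordinates sum to $m\rho$. By the AM–GM inequality, the product of any $\lceil m/2\rceil$ of them is at most $(2\rho)^{m/2}$. A union bound over at most $2^m$ sets of coordinates proves the claim.

Draw $M=\lceil K^{3/2}\rceil$ independent uniform words. By Hoeffding's inequality, the empirical fraction exceeds this bound by more than $K^{-1/8}$ for some $A$ with probability at most

$$2^{mK}\exp(-2K^{5/4})=o(1).$$

The expected number of pairs that agree in at least two coordinates is at most $M^2m^2/K^2=O(m^2K)$. With probability $1-o(1)$, there are at most $K^{5/4}$ such pairs. Delete one word from each. This ensures the first property and changes every fraction by $o(1)$, uniformly in $A$. ∎

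**Proof of Theorem 5.2.** An online learner can predict $0$ at every point not yet known to be positive. After two mistakes it knows two positive points, which identify the target. Thus $\mathrm{VC}\le L\le2$.

Consider the prior that labels each point $1$ independently with probability $1/8$. It labels all $m$ target points correctly with probability $8^{-m}$. Conditionally on this event, the expected error is at most $1/8$, so the error is at most $1/4$ with probability at least $1/2$. Hence $r\le m\ln8+\ln2$, and Theorem 3.2 gives the upper bound on $\mathsf N$.

For the lower bound, fix an $\varepsilon$-private, $\alpha$-accurate learner and a block with $K\ge1/\alpha$. Let $Q$ be uniform on the block, with all labels $0$. For $c\in C_K$, let $P_c$ be labeled by $c$ and have marginal

$$(1-2\alpha)\,\mathrm{Unif}(\text{block})+2\alpha\,\mathrm{Unif}(c).$$

Then $\mathrm{TV}(P_c,Q)\le2\alpha+1/K\le3\alpha$.

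Suppose that $\mathrm{err}_{P_c}(h)\le\alpha$. Then $h$ labels at least half of $c$ positively, and its density in the block is at most $\alpha/(1-2\alpha)+1/K\le3\alpha$. By Lemma 5.1, a fixed $h$ can satisfy both conditions for at most a $(24\alpha)^{m/2}+o(1)$ fraction of the targets. Averaging Lemma E.1 over $c$ gives

$$\tfrac12e^{-12\alpha\varepsilon n}\le(24\alpha)^{m/2}+o(1).$$

Letting $K\to\infty$ proves $n=\Omega(m\log(1/\alpha)/(\alpha\varepsilon))$. Comparing this with the upper bound of Theorem 3.2 gives $r=\Omega(m)$. ∎

## Appendix D: Deferred Proof from Section 6

**Proof of Lemma 6.1.** For $V\subseteq H$, call a set of the form $\{c\in V:c(u)=b\}$ a *restriction*. We use two facts.

**(a)** Two restrictions whose union is not $V$ are nested or disjoint. Otherwise all four membership patterns occur, and their two points are shattered.

**(b)** A strictly increasing chain of nonempty restrictions has length less than $2^{L+1}$. Indeed, given $M_1\subsetneq\dots\subsetneq M_k$, set $M_0=\varnothing$ and choose $c_i\in M_i\setminus M_{i-1}$. Then $c_i\in M_j$ exactly when $i\le j$. Binary search gives a shattered tree of depth $\lfloor\log_2k\rfloor$.

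**The encoding.** We prove by induction on $t$ that every $V\subseteq H$ with $L(V)\le t$ has a prefix encoding of length $t$. For $t=0$, the class has at most one concept, and the claim is immediate.

For $t\ge1$, we construct a partition of $V$ into countably many possibly empty parts $V_i$ with two properties:

- every part satisfies $L(V_i)\le t-1$;
- for every $u$, there are an index $i(u)$ and a label $b(u)$ such that $c(u)=b(u)$ for all $c\in V\setminus V_{i(u)}$.

Suppose first that both restrictions at some point $u_0$ have Littlestone dimension at most $t-1$. Use them as the two parts. Since no pair of points is shattered, every $u$ has a constant label on one of the parts. Let $b(u)$ be that label and let $i(u)$ index the other part.

Otherwise, consider the sets $M_u$ from (2). No two of them cover $V$, because $V\setminus M_u\subseteq M_{u'}$ would put us in the first case. By (a) and (b), every nonempty $M_u$ lies in a maximal one, and distinct maximal sets are disjoint. Use these maximal sets as parts. There are countably many because $X$ is countable. The concepts they miss form one more part, which is contained in $\{\sigma\}$. Take $b(u)=\sigma(u)$, and let $i(u)$ index a part containing $M_u$.

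By induction, each $V_i$ has an encoding $(x^i,y^i,\phi^i)$ of length $t-1$. Set

$$x(c)=(i,x^i(c))\ \text{ for }c\in V_i,\qquad y(u)=(i(u),y^{i(u)}(u)),$$

$$\phi(u,0)=b(u),\qquad\phi(u,j)=\phi^{i(u)}(u,j-1)\ \text{ for }j\ge1.$$

If $c\notin V_{i(u)}$, the common prefix is empty and the encoding returns $b(u)=c(u)$. If $c\in V_{i(u)}$, it returns $c(u)$ by induction.

**The size bound.** Assume $s<\infty$. Fix $c_0\in H$ and consider the nonempty sets

$$D_u=\{c\in H:c(u)\ne c_0(u)\}.$$

They all omit $c_0$, so by (a) any two are nested or disjoint. The minimal ones are pairwise disjoint, and choosing a concept from each produces a star. Thus there are at most $s$ minimal sets.

By (b), every nonempty $D_u$ contains a minimal set. The sets containing a given minimal set form a chain, so there are at most $s\,2^{L+1}$ distinct sets in total. Every $c\ne c_0$ is determined by the smallest set containing it, since the sets containing $c$ are exactly the supersets of that one. Hence $|H|\le1+s\,2^{L+1}$. ∎

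## Appendix E: Auxiliary Lemmas

**Proof of Lemma 2.1.** Since $\eta\le1/2$, we have $1-e^{-\eta}\ge3\eta/4$. Therefore

$$\mathbb E_S\int_{\mathrm{err}_P>\alpha}e^{-\eta\ell_S}\,d\pi\le\big(1-\alpha(1-e^{-\eta})\big)^n\le e^{-3\eta\alpha n/4}.$$

Let $\bar\ell$ be the average of $\ell_S$ under $\pi$ conditioned on $\{\mathrm{err}_P\le\alpha/64\}$. By Markov's inequality, $\bar\ell\le\alpha n/4$ with probability at least $15/16$. On that event, Jensen's inequality gives $\int e^{-\eta\ell_S}\,d\pi\ge e^{-R-\eta\alpha n/4}$. The failure probability is thus at most

$$\tfrac1{16}+e^{R-\eta\alpha n/2}\le\tfrac1{16}+e^{-3}\le\tfrac18.\qquad∎$$

**Lemma E.1.** *Let $\mathrm{TV}(P,Q)\le\rho$. If an $\varepsilon$-private learner outputs a member of $\mathcal G$ with probability at least $3/4$ under $P^n$, then it does so with probability at least $\frac12e^{-4\varepsilon\rho n}$ under $Q^n$.*

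*Proof.* Couple the samples so that each pair of entries differs with probability at most $\rho$. With probability at least $3/4$, they differ in at most $4\rho n$ entries. This event and success on the $P$-sample occur together with probability at least $1/2$. Apply privacy once for each differing entry. ∎

**Lemma E.2 (boosting a prior, following [4, 10]).** *If $r<\infty$, then for every integer $t\ge1$ there is a prior that gives mass at least $e^{-2rt}$ to $\{\mathrm{err}_P\le e^{-t/7}\}$ for every realizable $P$.*

*Proof.* Choose $\pi$ with $\pi\{\mathrm{err}_P\le1/4\}\ge e^{-2r}$ for every realizable $P$. The new prior is the law of the majority vote of independent draws $h_1,\dots,h_t$ from $\pi$.

Fix $P$, and start every example with weight one. After each draw, multiply an example's weight by $\sqrt3$ if the drawn hypothesis misclassifies it, and by $1/\sqrt3$ otherwise. Every reweighting of $P$ is realizable. With probability at least $e^{-2rt}$, each $h_i$ therefore has error at most $1/4$ under the distribution reweighted by its predecessors.

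On this event, each step multiplies the $P$-expected weight by at most $\sqrt3/2$. An example misclassified by the majority has final weight at least one. The majority thus has error at most $(\sqrt3/2)^t\le e^{-t/7}$. ∎
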